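\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\env}{env}

\title{Memory Complexity of Tempered Fractional Gradient Descent: A Sharp Step-Size Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much memory is needed to run Tempered Fractional Gradient Descent (TFGD). The method damps a gradient of age $j$ by $e^{-\lambda j}$, and it was proposed with the claim that $\mathcal O(d/\lambda)$ memory suffices in dimension $d$. We consider all procedures that evaluate one gradient per step, at their current iterate, and follow the TFGD iterates to relative accuracy $\eps$ on smooth convex losses. There is an explicit critical step size $\eta_c$. For $\eta\le\eta_c$, $\Theta(\log(1/\eps))$ vector buffers are necessary and sufficient. For every $\eta>\eta_c$, $\Omega(1/\eps)$ buffers are necessary. This number is also sufficient on an explicit interval of step sizes beyond $\eta_c$, on which TFGD still converges. For arbitrary randomized procedures, in every dimension $d\ge3$ and over polynomial horizons of length at least $1/\eps$, the number of bits jumps from $\Theta(d\log^2(1/\eps))$ to $\Theta(d/\eps^2)$. The step size $1/L$, with the fractional and tempering parameters originally proposed, lies on the expensive side. There a constant fraction of the whole gradient history must be stored for the first $1/\eps$ iterations.
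\end{abstract}

\section{Introduction}\label{sec:intro}

Fractional optimizers move along a weighted sum of all past gradients, so their cost depends on how well this history can be compressed. Naifar \cite{naifar} introduced \emph{Tempered Fractional Gradient Descent (TFGD)},
\begin{equation}\label{eq:tfgd}
\theta_{k+1}=\theta_k-\eta\sum_{j=0}^k w_je^{-\lambda j}\,\nabla\mathcal L(\theta_{k-j}),
\end{equation}
in which fractional weights $w_j$ are damped exponentially. Lemmas 5.1 and 5.2 of \cite{naifar} assert that a one-term recursion approximates \eqref{eq:tfgd} with exponentially small error, and that the memory overhead is $\mathcal O(d/\lambda)$. That recursion has weights $e^{-\lambda j}$. It is therefore the heavy-ball method and does not involve the fractional order. This leaves open how much memory \eqref{eq:tfgd} itself requires.

Earlier work suggests a logarithmic answer. Fractional kernels are approximated well by short sums of exponentials \cite{jiang}. Lee, Lee and Kim \cite{lee} apply such sums, and a dyadic scheme, to Caputo fractional gradient descent. They show that descent and linear convergence on strongly convex losses survive when the compression error is controlled. Lower bounds for streaming a fractional convolution are likewise polylogarithmic \cite{dvijotham,song}. They concern a linear map with a given input, whereas the input of an optimizer depends on its own output.

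We show that this feedback can raise the cost exponentially. For $L$-smooth losses, horizon $K$ and relative accuracy $\eps$, put
\begin{equation}\label{eq:N}
\eta_c=\frac{1}{L\sum_{j\ge0}(j+\frac12)w_je^{-\lambda j}},\qquad
N=\begin{cases}\min\{K,\log(1/\eps)\},&\eta\le\eta_c,\\ \min\{K,1/\eps\},&\eta>\eta_c.\end{cases}
\end{equation}
The paper makes two contributions.

1. \textbf{Lower Bound}: At every step size, following TFGD requires $\Omega(N)$ buffers when $d>N$, and $\Omega(dN^2)$ bits when $d\ge3$ (Theorem \ref{thm:lower}). The procedure may be adaptive and randomized, and the bound on bits allows any encoding.

2. \textbf{Matching Implementation}: On a range of step sizes that extends strictly beyond $\eta_c$, a sliding window and one running sum achieve $\mathcal O(N)$ buffers and $\mathcal O(dN(N+\log(K/\eps)))$ bits (Theorem \ref{thm:complexity}). The main estimate is that a perturbation of size $\Delta$ never grows beyond $\mathcal O(1/\log(1/\Delta))$ (Theorem \ref{thm:perturb}).

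To our knowledge, no lower bound polynomial in $1/\eps$ was known for compressing the history of a fractional optimizer.

\subsection*{Comparison with Earlier Results}
\begin{itemize}
\item \textbf{Vs.\ Kernel Compression}: Truncation, sums of exponentials and dyadic aggregation \cite{jiang,lee} are all buffer implementations in our sense. Above $\eta_c$, none of them can follow TFGD with polylogarithmic memory. This does not conflict with their convergence guarantees.
\item \textbf{Vs.\ Instability Results}: Attia and Koren \cite{attia} show that two runs of Nesterov's method can separate exponentially fast. Instability alone does not force many buffers, since Nesterov's method needs only two. We turn instability into a constraint on every procedure and combine it with the infinite rank of the fractional kernel.
\item \textbf{Vs.\ Memory Bounds for Minimization}: The works \cite{woodworth,marsden} concern finding a minimizer of a nonsmooth function. Our task is to reproduce a prescribed method on losses that are easy to minimize.
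\end{itemize}

Several ingredients are borrowed. The condition $\eta\le\eta_c$ is the classical circle criterion for \eqref{eq:tfgd}, and Assumption \ref{as:step} is a Jury--Lee condition; see \cite{lessard,gannot} for their use in optimization. Steering a trajectory through prescribed curvature is an idea of \cite{attia}, and rotating and spiralling examples for heavy ball appear in \cite{goujaud,hernanz}. We use smooth convex interpolation \cite{taylor}, and Hankel matrices as in \cite{dvijotham,song}. Our comparison of two runs is modelled on error estimates for gradient flows \cite{nochetto}.

Sections \ref{sec:prelim} and \ref{sec:assump} give the model and the hypotheses. Section \ref{sec:results} proves the lower bound and the perturbation estimate, and Section \ref{sec:impl} gives the implementation. Section \ref{sec:app} evaluates the threshold for the parameters of \cite{naifar}, and Section \ref{sec:conc} lists what remains open.

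\section{Preliminaries}\label{sec:prelim}

\begin{definition}[TFGD Weights]\label{def:weights}
Let $0<\alpha<1$, $\lambda>0$ and $q=e^{-\lambda}$. In \cite{naifar} the weights are introduced as in (A) below, but analysed with the generating function of (B). All our results hold for both readings:
\begin{align*}
\text{(A)}\quad w_j&=\bigl|\tbinom{\alpha}{j}\bigr|,& \textstyle\sum_j w_jq^jz^j&=2-(1-qz)^{\alpha};\\
\text{(B)}\quad w_j&=\bigl|\tbinom{-\alpha}{j}\bigr|,& \textstyle\sum_j w_jq^jz^j&=(1-qz)^{-\alpha}.
\end{align*}
The alignment coefficient is $d_{\alpha,\lambda}=\sum_jw_jq^j$.
\end{definition}

\begin{definition}[Implementation]\label{def:impl}
At step $k$, an \emph{implementation} produces a point $\hat\theta_k\in\R^d$ and receives the reply $\hat g_k=\nabla\mathcal L(\hat\theta_k)$. It has free access to $k$, $\theta_0$, all problem parameters and a random seed. Its rules are measurable and are defined for every sequence of replies.
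\begin{itemize}
\item It uses \emph{$m$ buffers} if it maintains subspaces $V_k$ of dimension at most $m$, with $V_0=\{0\}$, $V_{k+1}\subseteq V_k+\R\hat g_k$ and $\hat\theta_k\in\theta_0+V_k$. Its choices may depend on the entire history.
\item It uses \emph{$S$ bits} if it has a state in $\{0,1\}^S$, the point $\hat\theta_k$ is a function of the state, and the next state is a function of the state and $\hat g_k$. This is the model of \cite{woodworth}.
\end{itemize}
It is \emph{$(\eps,K)$-faithful} if, for every loss satisfying Assumption \ref{as:loss},
\[
\Pr\Bigl(\max_{k\le K}|\hat\theta_k-\theta_k|\le\eps D\Bigr)\ge\tfrac34 ,
\]
where $\theta_k$ is given by \eqref{eq:tfgd} and $|\cdot|$ is the Euclidean norm.
\end{definition}

We take $\theta_0=0$, write $f=\mathcal L/L$ and $x_k=\theta_k$, and set
\[
a_j=\eta Lw_jq^j,\quad W(z)=\sum_{j\ge0}a_jz^j,\quad s=W(1),\quad b_i=\sum_{j>i}a_j,\quad
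\chi=\frac s2+\sum_{i\ge0}b_i=\frac{\eta}{\eta_c}.
\]
Both $a_j$ and $b_j$ are $\mathcal O(q^j)$. With $g_j=\nabla f(x_j)$, the update \eqref{eq:tfgd} is equivalent to
\begin{equation}\label{eq:run}
x_k=-\sum_{j<k}(s-b_{k-1-j})\,g_j .
\end{equation}
Replacing $f$ by $u^2f(\cdot/u)$ multiplies all iterates by $u$, so we may give $D$ any convenient value. Throughout, $c$, $C$ and all implied constants are positive and depend only on $\alpha$, $\lambda$ and $\eta L$.

We use two standard facts. First, a convex $1$-smooth $f$ with gradients $g,g'$ at $x,x'$ satisfies
\begin{equation}\label{eq:interp}
f(x)-f(x')-\ip{g'}{x-x'}-\tfrac12|g-g'|^2\ge0 .
\end{equation}
In the variables $\xi=x-g$ and $e=f(x)-\frac12|g|^2$, this reads
\begin{equation}\label{eq:xi}
e-e'\ge\ip{g'}{\xi-\xi'} ,
\end{equation}
and it implies $\ip{g-g'}{\xi-\xi'}\ge0$. Second, for a finite convex $\Psi$, the Moreau envelope $\env\Psi(x)=\min_\xi\{\Psi(\xi)+\frac12|x-\xi|^2\}$ is convex and $1$-smooth, and
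\begin{equation}\label{eq:moreau}
\nabla\env\Psi(x)=g\iff g\in\partial\Psi(x-g).
\end{equation}

\section{Assumptions}\label{sec:assump}

\begin{assumption}[Smooth Convex Loss]\label{as:loss}
The loss $\mathcal L:\R^d\to\R$ is convex, its gradient is $L$-Lipschitz, and it has a minimizer within distance $D$ of $\theta_0$.
\end{assumption}

\begin{assumption}[Step-Size Range]\label{as:step}
There is $\kappa>0$ such that $P(z)=1-z+zW(z)$ satisfies $\re P(z)\ge\kappa$ for $|z|=1$.
\end{assumption}

Assumption \ref{as:step} is used only for upper bounds.

\section{Main Results}\label{sec:results}

\begin{lemma}[Tempered Weights]\label{lem:weights}
\textup{(i)} Assumption \ref{as:step} holds whenever $\eta<2/(Ld_{\alpha,\lambda})$. Moreover $\eta_c<2/(Ld_{\alpha,\lambda})$.

\textup{(ii)} There is a constant $C_1$ such that, for all $p\ge1$, every singular value of the Hankel matrix $H=(s-b_{i+l})_{0\le i,l<p}$ is at least $e^{-C_1p}$.
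\end{lemma}
\begin{proof}
(i) Write $(1-qz)^\alpha=1-\Pi(z)$. The coefficients of $\Pi$ are nonnegative, so $|\Pi(z)|\le\Pi(1)<1$ for $|z|=1$. The function $\eta L/W$ equals $1/(1+\Pi)$ in case (A) and $1-\Pi$ in case (B). In both cases its real part on the circle is smallest at $z=1$. Hence $\re W\ge|W|^2/s$. If $s<2$, then on the circle
\[
\re P=\re W-\tfrac12|W|^2+\tfrac12|W-(1-\bar z)|^2\ge\bigl(\tfrac1s-\tfrac12\bigr)|W|^2>0 .
\]
The second claim follows from $\chi>s/2$.

(ii) For $j\ge1$, the Beta integral gives
\[
\bigl|\tbinom{\pm\alpha}{j}\bigr|=\frac{\sin\pi\alpha}{\pi}\int_0^1t^{j-1}\Bigl(\frac{1-t}{t}\Bigr)^{\pm\alpha}dt .
\]
Therefore $b_i=\int_0^qt^i\varpi(t)\,dt$ with $\varpi$ continuous and positive on $(0,q)$. For $v\in\R^p$,
\[
\sum_{i,l}b_{i+l}v_iv_l\ge c\int_{q/3}^{2q/3}\Bigl(\sum_{i<p}v_it^i\Bigr)^2dt\ge e^{-Cp}|v|^2 .
\]
The last step holds because the orthonormal Legendre polynomials of this interval with degree less than $p$ have coefficients bounded by $e^{\mathcal O(p)}$. Thus $v^\top Hv\le-e^{-Cp}|v|^2$ on the hyperplane $\sum v_i=0$, and $H$ has $p-1$ eigenvalues that are at most $-e^{-Cp}$. Its largest eigenvalue is at least $H_{00}=a_0>0$.
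\end{proof}

Fix an integer $T\ge1$ and put $\sigma_k=(T-k)^{-2}$ for $0\le k<T$. Call convex $1$-smooth functions $\psi_0,\dots,\psi_{T-1}$ on $\R^{d-1}$ an \emph{admissible sequence} if $|\nabla\psi_k|\le\sigma_k$ everywhere. The \emph{trajectory} of the sequence is
\begin{equation}\label{eq:y}
y_k=-\sum_{j<k}(s-b_{k-1-j})\nabla\psi_j(y_j),\qquad 0\le k\le T .
\end{equation}
One extra coordinate, acting as a clock, turns such a sequence into a single loss.

\begin{lemma}[Clock Construction]\label{lem:clock}
There are a constant $C_2\ge1$ and numbers $t_k,G_k$, independent of the admissible sequence, with the following property. For every admissible sequence there is a convex $1$-smooth $f$ on $\R\times\R^{d-1}$, with a minimizer of norm at most $C_2T$, such that
\[
\nabla f(t,y)=(G_k,\nabla\psi_k(y))\qquad\text{if } k<T \text{ and } |(t,y)-(t_k,y_k)|\le1 .
\]
The TFGD iterates on $f$ are $(t_k,y_k)$ for $k\le T$.
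\end{lemma}
\begin{proof}
Normalize $\psi_k(0)=0$. Since $\sum\sigma_k\le2$, we have $|y_k|\le2s$. Put $R=2s+1$, $\Lambda=\max\{1,(16R+20)/a_0\}$, and
\[
G_k=\Lambda+\sum_{l=k}^{T-1}\sigma_l,\qquad t_k=-\sum_{j<k}(s-b_{k-1-j})G_j .
\]
Then $a_0\Lambda\le t_k-t_{k+1}\le s(\Lambda+2)$. Let $\ell_k$ be the affine functions of slope $G_k$ such that $\ell_0(0)=0$ and $\ell_k=\ell_{k+1}$ at $(t_k+t_{k+1})/2$. On the disjoint cells $\mathcal C_k=\{|t-t_k|\le1,\ |y|\le R\}$, $k<T$, prescribe the value $\ell_k(t)+\psi_k(y)$ and the gradient $(G_k,\nabla\psi_k(y))$.

We check \eqref{eq:interp} for these data. It holds within each cell. Let $(t,y)\in\mathcal C_i$ and $(t',y')\in\mathcal C_j$ with $i\ne j$, and put $\Gamma=|G_i-G_j|\le2$. Summing $\ell_k(t)-\ell_{k+1}(t)=\sigma_k\bigl(t-\frac{t_k+t_{k+1}}2\bigr)$ between $i$ and $j$ gives
\[
\ell_i(t)-\ell_j(t)\ge(a_0\Lambda/2-1)\Gamma .
\]
By convexity of $\psi_j$,
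\[
\psi_i(y)-\psi_j(y')-\ip{\nabla\psi_j(y')}{y-y'}\ge\psi_i(y)-\psi_j(y)\ge-R(\sigma_i+\sigma_j).
\]
Half the squared difference of the two gradients is at most $\Gamma+\sigma_i+\sigma_j$. Also $\sigma_i+\sigma_j\le8\Gamma$, because $\sigma_k\le\sigma_{k+1}\le4\sigma_k$. So the left side of \eqref{eq:interp} is at least $(a_0\Lambda/2-2-8(R+1))\Gamma\ge0$.

On the cells, positions and values are $\mathcal O(T)$ and gradients are $\mathcal O(1)$. Add the point $x^*=(-C_2T,0)$, with gradient $0$ and value $-C'T$. Inequality \eqref{eq:interp} with $x'=x^*$ holds once $C'$ is large. With $x=x^*$ it then holds once $C_2$ is large, since $G_k\ge1$.

Finally, let $\Psi(\cdot)=\sup\{e+\ip{g}{\cdot-\xi}\}$, where the supremum runs over all the data, written in the variables of \eqref{eq:xi}. This function is finite and convex, and \eqref{eq:xi} gives $g\in\partial\Psi(\xi)$ for each datum. By \eqref{eq:moreau}, $f=\env\Psi$ has all the prescribed gradients. The last claim follows by induction from \eqref{eq:run}.
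\end{proof}

Now fix an $(\eps,K)$-faithful implementation. Choose $T\le K$ with $\eps C_2T\le1$, and take $D=C_2T$. In the \emph{simulated run} on an admissible sequence, the $k$th point $(\hat t_k,\hat y_k)$ receives the reply $(G_k,\nabla\psi_k(\hat y_k))$, wherever that point lies. For any seed on which the implementation succeeds on the loss of Lemma \ref{lem:clock}, the real and simulated runs coincide, by induction on $k$. Hence the simulated run on every admissible sequence satisfies
\begin{equation}\label{eq:sim}
\Pr\Bigl(\max_{k\le T}|\hat y_k-y_k|\le\eps C_2T\Bigr)\ge\tfrac34 .
\end{equation}
Above the threshold, this coarse accuracy forces exponentially fine accuracy.

\begin{lemma}[Accuracy Amplification]\label{lem:amp}
Let $\eta>\eta_c$ and $d\ge3$. There are constants $\beta\in(0,1]$, $\nu>0$ and $T_0$ such that, if $T_0\le T\le K$ and $\eps C_2T\le\beta$, the simulated run on every admissible sequence satisfies
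\[
\Pr\bigl(|\hat y_k-y_k|\le e^{-\nu T/2}\bigr)\ge\tfrac12\qquad\text{for each }k\le T/2 .
\]
\end{lemma}
\begin{proof}
\emph{A growing spiral.} Let
\[
\Phi(z)=\frac{zW(z)}{z-1}=\frac{sz}{z-1}+\sum_{i\ge0}b_iz^{i+1}.
\]
On the unit circle $\re\frac z{z-1}=\frac12$, so $\re\Phi(z)\to\chi>1$ as $z\to1$ along the circle. Hence there are points $z_0$ arbitrarily close to $1$ with $|z_0|<1$ and $\re\Phi(z_0)\ge1$. The number $h=1/\Phi(z_0)$ satisfies $\re h\ge|h|^2$, and it tends to $0$ as $z_0\to1$. The function $E(z)=1-z+hzW(z)$ vanishes at $z_0$. By Rouch\'e's theorem, we can fix $z_0$ so that it is a simple zero and the only zero of $E$ in $|z|\le q^{-1/2}$. Define
\[
\omega_0=0,\qquad \omega_{i+1}=\omega_i-a_i-h\sum_{j\le i}a_j\omega_{i-j}.
\]
The generating function of $\omega$ is $-zW(z)/E(z)$. Therefore $\omega_i=Az_0^{-i}+\mathcal O(1)$ with $A\ne0$. Put $\nu=-\log|z_0|$.

\emph{Two continuations.} Fix $k\le T/2$ and keep $\psi_0,\dots,\psi_{k-1}$. These determine $y_k$ and, given the seed, $\hat y_k$. Identify a plane in $\R^{d-1}$ with $\mathbb C$, and let $\mathbf e$ be the vector corresponding to $1$. Put $\mu=\mu_0e^{-\nu(T-k)}$ and $\gamma_i=\mu h\omega_i$. Since $e^{-\nu n}\le Cn^{-2}$, a small constant $\mu_0\le1/6$ ensures that $2\mu\le\sigma_k$ and $|\gamma_i|\le\sigma_{k+i}$ for $1\le i<T-k$.

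At index $k$, the first and second continuations use, respectively, the Moreau envelopes of
\[
2\mu|y-y_k|\qquad\text{and}\qquad\max\bigl\{2\mu|y-y_k|,\ \mu\ip{\mathbf e}{y-y_k}+4\mu^2\bigr\}.
\]
By \eqref{eq:moreau}, their gradients at $y_k$ are $0$ and $\mu\mathbf e$. The two displayed functions agree for $|y-y_k|\ge4\mu$, so the gradients of their envelopes agree for $|y-y_k|>6\mu$.

Let $\bar y_j$ be given by \eqref{eq:y} with all gradients from index $k$ onward set to zero. At index $k+i$, for $1\le i<T-k$, both continuations use the envelope of $\max\{0,\ip{\gamma_i}{y-\bar y_{k+i}}\}$. Its gradient at $\bar y_{k+i}$ is $0$. Its gradient at $\bar y_{k+i}+\mu\omega_i$ is $\gamma_i$, by \eqref{eq:moreau} and
\[
\ip{\gamma_i}{\mu\omega_i-\gamma_i}=\mu^2|\omega_i|^2(\re h-|h|^2)\ge0 .
\]
Both sequences are admissible. By induction, their trajectories are $\bar y_{k+i}$ and $\bar y_{k+i}+\mu\omega_i$. For $T\ge T_0$, the final points are at distance $\mu|\omega_{T-k}|\ge\mu_0|A|/2$. This exceeds $2\beta$ if we set $\beta=\min\{1,\mu_0|A|/5\}$.

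If $|\hat y_k-y_k|>6\mu$, the two simulated runs with the same seed receive identical replies. They then produce the same $\hat y_T$, so the event in \eqref{eq:sim} fails for at least one of them. This has probability at most $\frac14+\frac14$. Since $6\mu\le e^{-\nu T/2}$, the lemma follows.
\end{proof}

\begin{lemma}[Cost of Fine Accuracy]\label{lem:linear}
Let $1\le p\le T/2$ and $\varrho=\frac14T^{-2}e^{-(C_1+1)p}$. Suppose that the simulated run on every admissible sequence satisfies $\Pr(|\hat y_k-y_k|\le\varrho)\ge\frac12$ for each $p\le k<2p$. If the implementation uses $m$ buffers and $d>p$, then $m\ge p/2$. If it uses $S$ bits, then $S\ge(d-1)p^2/4-p-2$.
\end{lemma}
\begin{proof}
Given $v_0,\dots,v_{p-1}$ in the unit ball of $\R^{d-1}$, take $\psi_j(y)=-T^{-2}\ip{v_{p-1-j}}{y}$ for $j<p$, and $\psi_j=0$ for $j\ge p$. This sequence is admissible, and
\[
y_{p+i}=T^{-2}\sum_{l<p}H_{il}v_l,\qquad0\le i<p .
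\]
From step $p$ onward, the replies are the fixed vectors $(G_k,0)$. Call $i$ a \emph{hit} if $|\hat y_{p+i}-y_{p+i}|\le\varrho$. The expected number of hits is at least $p/2$.

\emph{Buffers.} Take the $v_l$ orthonormal, and fix a seed with at least $p/2$ hits. By Lemma \ref{lem:weights}, the $p$ singular values of the matrix with rows $y_{p+i}$ are at least $T^{-2}e^{-C_1p}>\sqrt p\,\varrho$. So the vectors $\hat y_{p+i}$ at the hits are linearly independent. They all lie in the projection of $V_p$ onto $\R^{d-1}$. Hence $m\ge p/2$.

\emph{Bits.} Take the $v_l$ independent and uniform in the ball, and let $n=\lceil p/4\rceil$. With probability at least $1/3$ there are at least $n$ hits. Fix a seed for which this remains true over the choice of $v$. Each possible state at step $p$ then determines a list $\hat y_p,\dots,\hat y_{2p-1}$.

Fix one such list and a set $I$ of $n$ indices. The rows $H_I$ satisfy $\det(H_IH_I^\top)\ge e^{-2C_1pn}$. By the Cauchy--Binet formula, some set $J$ of $n$ columns has
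\[
|\det H_{IJ}|\ge2^{-p/2}e^{-C_1pn}\ge(e^{-C_1p}/4)^n .
\]
Condition on $v_l$ for $l\notin J$. The affine map $(v_l)_{l\in J}\mapsto(y_{p+i})_{i\in I}$ multiplies volumes by $(T^{-2n}|\det H_{IJ}|)^{d-1}$. So the probability that $y_{p+i}$ is within $\varrho$ of the listed point for every $i\in I$ is at most
\[
(4\varrho T^2e^{C_1p})^{n(d-1)}\le e^{-(d-1)p^2/4}.
\]
A union bound over states and sets $I$ gives $\frac13\le2^{S+p}e^{-(d-1)p^2/4}$, which implies the claim.
\end{proof}

\begin{theorem}[Memory Lower Bound]\label{thm:lower}
Let $\eta>0$ be arbitrary, let $\eps$ be sufficiently small and $K$ sufficiently large, and define $N$ by \eqref{eq:N}. An $(\eps,K)$-faithful implementation needs at least $cN$ buffers if $d>N$, and at least $c\,dN^2$ bits if $d\ge3$.
\end{theorem}
\begin{proof}
If $\eta\le\eta_c$, take $p=\lfloor c'N\rfloor$ and $T=2p$. For a small constant $c'$ we have $T\le K$ and $\eps C_2T\le\varrho\le1$. Then \eqref{eq:sim} gives the hypothesis of Lemma \ref{lem:linear}.

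If $\eta>\eta_c$, take $T=\min\{K,\lfloor\beta/(C_2\eps)\rfloor\}$ and $p=\lfloor c'T\rfloor$, where $c'=\frac14\min\{1,\nu/(C_1+1)\}$. Then $2p\le T/2$, and $e^{-\nu T/2}\le\varrho$ for large $T$. Now Lemma \ref{lem:amp} gives the hypothesis of Lemma \ref{lem:linear}.

In both cases $p$ is large and $cN\le p\le N$, so Lemma \ref{lem:linear} yields both bounds.
\end{proof}

We turn to the estimate behind the upper bound. From now on Assumption \ref{as:step} holds, $D=1$ and $\min f=0$. Sequences vanish at negative indices. We write $\|v\|$ for the $\ell^2$ norm, $\|v\|_n$ for the norm over indices $k\le n$, and $v^t$ for $v$ with its entries before index $t$ set to zero. A Laurent series acts on sequences by convolution, with $z$ as the unit delay. By Parseval's identity, $\ip v{Pv}\ge\kappa\|v\|^2$.

A \emph{$\Delta$-run} is a sequence $(x_k)_{k\ge0}$, with $g_k=\nabla f(x_k)$, such that
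\begin{equation}\label{eq:pert}
x_k=-\sum_{j<k}(s-b_{k-1-j})g_j+r_k,\qquad r_0=0,\qquad\|r\|_n\le\Delta(1+\|g\|_n)\ \text{ for all }n .
\end{equation}
With $\xi_k$ and $e_k$ as in \eqref{eq:xi}, we have $0\le e_k\le f(x_k)$, and
\begin{equation}\label{eq:step}
\xi_{k-1}-\xi_k=(Pg)_k+r_{k-1}-r_k\quad(k\ge0),\qquad\ip{g_k}{\xi_{k-1}-\xi_k}\le e_{k-1}-e_k\quad(k\ge1).
\end{equation}

We need three tools. First, suppose that $u_{k+1}=u_k-s\gamma_k$ and $\delta_k=u_k+\sum_ib_i\gamma_{k-1-i}+r_k$. Expanding $|u_{k+1}|^2$, summing, and using Young's convolution inequality gives
\begin{equation}\label{eq:energy}
\frac{|u_{n+1}|^2}{2s}+\sum_{k\le n}\ip{\gamma_k}{\delta_k}\le\frac{|u_0|^2}{2s}+\chi\|\gamma\|_n^2+\|\gamma\|_n\|r\|_n .
\end{equation}

Second, for $\tau>1$ and $\rho=1-1/\tau$, define the forward average
\[
(Mv)_k=(1-\rho)\sum_{i\ge1}\rho^{i-1}v_{k+i}.
\]
Its symbol is $1/(1+\tau(z-1))$. For $|z|=1$,
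\[
\re[(1-M)P]=\frac{\tau\re[(z-1)P]+\tau^2|z-1|^2\re P}{|1+\tau(z-1)|^2}.
\]
Since $\re(z-1)=-\frac12|z-1|^2$ and $|P(z)-s|\le C|z-1|$, we have $\re[(z-1)P]\ge-C_3|z-1|^2$, with $C_3$ independent of $\tau$. Fix $\tau$ so large that $\tau\kappa\ge\max\{C_3,2\chi\}$ and $\rho>q$. Then the quadratic form $\mathcal E(v)=\ip v{(1-M)Pv}$ is nonnegative on $\ell^2$.

Third, let $U_t(v)=\sum_j\rho^{|j-t|}|v_j|$. For $X=P$ or $X=MP$, the coefficient of $z^j$ in $X$ is $\mathcal O(\rho^{|j|})$. Hence
\begin{equation}\label{eq:cut}
\Bigl|\sum_{k\ge t}\ip{v_k}{(Xv)_k}-\ip{v^t}{Xv^t}\Bigr|\le CU_t(v)^2,\qquad U_t(v)^2\le C\sum_j\rho^{|j-t|}|v_j|^2 .
\end{equation}

\begin{lemma}[Gradient Decay]\label{lem:decay}
For sufficiently small $\Delta$, every $\Delta$-run is bounded and satisfies
\[
\|g\|\le C,\qquad\|r\|\le C\Delta,\qquad\sum_kf(x_k)\le C,\qquad\|g^T\|^2\le C(T^{-1}+\Delta)\quad(T\ge1).
\]
\end{lemma}
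\begin{proof}
Sum \eqref{eq:step} over $k\le n$; the term $k=0$ equals $|g_0|^2$. Since $(Pg)_k$ involves only $g_0,\dots,g_k$, we get
\begin{equation}\label{eq:first}
\kappa\|g\|_n^2\le|g_0|^2+e_0+2\|g\|_n\|r\|_n .
\end{equation}
Here $|g_0|^2+e_0\le2$. Together with \eqref{eq:pert}, this gives the first two bounds.

Apply \eqref{eq:energy} with $\gamma=g$, $u_0=-x^*$ and $\delta_k=x_k-x^*$, where $x^*$ is a minimizer with $|x^*|\le1$. Since $\ip{g_k}{x_k-x^*}\ge f(x_k)$, the third bound follows. So does the boundedness of $u$, and hence of $x$.

Summing \eqref{eq:step} over $k\ge t\ge1$ and using \eqref{eq:cut} gives
\begin{equation}\label{eq:tail}
\kappa\|g^t\|^2\le\ip{g^t}{Pg^t}\le e_{t-1}+CU_t(g)^2+C\Delta .
\end{equation}
Both $\sum_te_{t-1}$ and $\sum_tU_t(g)^2$ are at most $C$. Averaging \eqref{eq:tail} over $1\le t\le T$ proves the last bound.
\end{proof}

With $\Delta=0$, the lemma shows that the average loss of exact TFGD is $\mathcal O(1/K)$ under Assumption \ref{as:step}. The jump in memory at $\eta_c$ is therefore not caused by divergence.

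\begin{theorem}[Uniform Perturbation Bound]\label{thm:perturb}
Under Assumptions \ref{as:loss} and \ref{as:step}, let $x$ be the exact run and $\hat x$ a $\Delta$-run, with $\Delta>0$ sufficiently small. Then:
\begin{enumerate}
\item[\textup{(a)}] $|\hat x_k-x_k|\le C\Delta(1+s)^k$ for all $k$;
\item[\textup{(b)}] $\sup_k|\hat x_k-x_k|\le C\sqrt\Delta$ if $\eta\le\eta_c$;
\item[\textup{(c)}] $\sup_k|\hat x_k-x_k|\le C/\log(1/\Delta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $r$ be the error sequence of $\hat x$. Put $\delta=\hat x-x$, $\gamma=\hat g-g$, $\zeta=\hat\xi-\xi=\delta-\gamma$ and $u_k=-s\sum_{j<k}\gamma_j$. Since $|\gamma_j|\le|\delta_j|$, we have $|\delta_k|\le s\sum_{j<k}|\delta_j|+C\Delta$, which gives (a).

By \eqref{eq:energy} and Lemma \ref{lem:decay},
\begin{equation}\label{eq:diff}
\frac{|u_{n+1}|^2}{2s}+\sum_{k\le n}\ip{\gamma_k}{\zeta_k}\le(\chi-1)\|\gamma\|_n^2+C\Delta .
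\end{equation}
Every term on the left is nonnegative. Also $\gamma_k=(u_k-u_{k+1})/s$, so $\sup|\delta_k|\le C\sup|u_k|+C\Delta$. This proves (b).

For (c), put $T=\lfloor\log(1/\Delta)/(6\log(1+s))\rfloor$, so that $\Delta\le CT^{-2}$. By \eqref{eq:diff}, it suffices to prove that $\|\gamma\|^2\le CT^{-2}$.

\emph{Choice of a cutting time.} By \eqref{eq:cut} and Lemma \ref{lem:decay},
\[
\sum_{t=2T}^{3T}U_t(g)^2\le C\|g^T\|^2+C\rho^T\le C/T,
\]
and the same holds for $\hat g$. Fix $t\in[2T,3T]$ with $U_t(g)^2+U_t(\hat g)^2\le CT^{-2}$. Then also $U_t(\gamma)^2\le CT^{-2}$. By (a), $\|\gamma\|_{3T}^2\le C\Delta$, so
\begin{equation}\label{eq:early}
\|\gamma\|^2\le\|\gamma^t\|^2+CT^{-2}.
\end{equation}

\emph{One run.} In this paragraph, symbols without hats refer to either run. Define
\[
Q_k=(Me)_k-e_k+\ip{g_k}{\xi_k-(M\xi)_k}.
\]
By \eqref{eq:xi}, $Q_k\ge0$. The operator identity $1-M=\tau(z-1)M$ holds on bounded sequences. With \eqref{eq:step}, it gives
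\begin{equation}\label{eq:M}
\xi-M\xi=\tau MPg+(r-Mr),\qquad(Me)_k-e_k=\tau\bigl((Me)_k-(Me)_{k-1}\bigr).
\end{equation}
Since $e_k\to0$, summation and \eqref{eq:cut} yield
\[
\sum_{k\ge t}Q_k\le-\tau(Me)_{t-1}+\tau\ip{g^t}{MPg^t}+CT^{-2}.
\]
Add $\tau\mathcal E(g^t)$ to both sides and use \eqref{eq:tail}. The right side becomes at most $\tau(e_{t-1}-(Me)_{t-1})+CT^{-2}$. By $Q_{t-1}\ge0$ and \eqref{eq:M},
\[
e_{t-1}-(Me)_{t-1}\le\ip{g_{t-1}}{\xi_{t-1}-(M\xi)_{t-1}}\le CU_t(g)^2+C\Delta .
\]
Hence each of the two runs satisfies
\begin{equation}\label{eq:one}
\sum_{k\ge t}Q_k+\tau\mathcal E(g^t)\le CT^{-2},
\end{equation}
where both terms on the left are nonnegative.

\emph{Two runs.} Apply \eqref{eq:xi} across the runs:
\[
\hat e_{k+i}-e_k\ge\ip{g_k}{\hat\xi_{k+i}-\xi_k},\qquad e_{k+i}-\hat e_k\ge\ip{\hat g_k}{\xi_{k+i}-\hat\xi_k}.
\]
Adding these and averaging over $i$ with the weights of $M$ gives $-\ip{\gamma_k}{(M\zeta)_k}\le Q_k+\hat Q_k$. By \eqref{eq:M}, $\tau MP\gamma=\zeta-M\zeta-(r-Mr)$. Take the inner product with $\gamma_k$ and sum over $k\ge t$. Using \eqref{eq:cut}, \eqref{eq:one} and \eqref{eq:diff}, we obtain
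\[
\tau\ip{\gamma^t}{MP\gamma^t}\le\sum_{k\ge t}\ip{\gamma_k}{\zeta_k}+CT^{-2}\le\chi\|\gamma\|^2+CT^{-2}.
\]
Since $\mathcal E$ is a nonnegative quadratic form, $\mathcal E(\gamma^t)\le2\mathcal E(g^t)+2\mathcal E(\hat g^t)\le CT^{-2}$. Therefore
\[
2\chi\|\gamma^t\|^2\le\tau\ip{\gamma^t}{P\gamma^t}=\tau\ip{\gamma^t}{MP\gamma^t}+\tau\mathcal E(\gamma^t)\le\chi\|\gamma\|^2+CT^{-2}.
\]
Together with \eqref{eq:early}, this gives $\|\gamma\|^2\le CT^{-2}$.
\end{proof}

\section{Implementation}\label{sec:impl}

Table \ref{tab:alg} describes an implementation with $m+1$ buffers. It stores the last $m$ gradients and the sum of all gradients. When a gradient leaves the window, its remaining weight is applied at once, so its total weight stays equal to $s$.

\begin{table}[htbp]
\centering
\caption{Windowed TFGD, with $\hat g_j=0$ for $j<0$}\label{tab:alg}
\begin{tabular}{|l|l|}
\hline
\textbf{Step}&\textbf{Expression}\\\hline
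1. Start&$\hat x_0\gets0$, $Z_0\gets0$\\\hline
2. Query&$\hat g_k\gets\nabla f(\hat x_k)$\\\hline
3. Store&$Z_{k+1}\gets Z_k+\hat g_k$; keep $\hat g_k,\dots,\hat g_{k-m+1}$\\\hline
4. Move&$\hat x_{k+1}\gets-sZ_{k+1}+\sum_{i<m}b_i\hat g_{k-i}$\\\hline
\end{tabular}
\end{table}

\begin{theorem}[Memory Complexity]\label{thm:complexity}
Let Assumption \ref{as:step} hold, as it does for all $\eta<2/(Ld_{\alpha,\lambda})$. Let $\eps$ be sufficiently small and $K$ sufficiently large. In every dimension there are deterministic $(\eps,K)$-faithful implementations with $\mathcal O(N)$ buffers and with $\mathcal O(dN(N+\log(K/\eps)))$ bits.

Consequently, the optimal number of buffers is $\Theta(N)$ for $d>N$. The optimal number of bits is $\Theta(dN^2)$ for $d\ge3$ whenever $\log(K/\eps)=\mathcal O(N)$.
\end{theorem}
\begin{proof}
Put $\Delta=c\eps^2$ if $\eta\le\eta_c$, and $\Delta=\max\{e^{-C/\eps},c\eps(1+s)^{-K}\}$ otherwise. With suitable constants, Theorem \ref{thm:perturb} shows that every $\Delta$-run stays within $\eps$ of the exact run up to time $K$.

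The iterates of Table \ref{tab:alg} satisfy the equation in \eqref{eq:pert} with $r_k=-\sum_{i\ge m}b_i\hat g_{k-1-i}$. Thus $r_k=0$ for $k\le m$, and $\|r\|_n\le Cq^m\|\hat g\|_n$. Take $m=\min\{K,\lceil\lambda^{-1}\log(C/\Delta)\rceil\}$, which is $\mathcal O(N)$. For the analysis, continue the sequence after time $K$ with $r_k=0$. It is then a $\Delta$-run, which proves the bound on buffers.

For bits, round each gradient to the nearest point of the lattice $(\Delta'/\sqrt d)\mathbb Z^d$ before storing it, where $\Delta'=\Delta/(sK^2)$. This adds at most $sK\Delta'$ to each $|r_k|$, hence at most $\Delta$ to $\|r\|_K$. The sequence is still a $\Delta$-run, so its gradients are bounded by Lemma \ref{lem:decay}. All $m+1$ stored vectors are therefore lattice points of norm at most $CK$. By comparison of volumes, there are at most $(CK/\Delta')^d$ such points. The state needs $\mathcal O(dN\log(K/\Delta))$ bits, and $\log(1/\Delta)=\mathcal O(N+\log(1/\eps))$.

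The matching lower bounds are those of Theorem \ref{thm:lower}.
\end{proof}

\paragraph*{Quadratic Losses} The jump cannot be seen on quadratics. If $f$ is quadratic, the difference $\delta$ satisfies the equation in \eqref{eq:pert} for the loss $\frac12\ip\delta{\nabla^2f\,\delta}$, and it starts at a minimizer of that loss. Then \eqref{eq:first} gives $\|\gamma\|\le C\Delta$, and \eqref{eq:diff} gives $\sup|\delta_k|\le C\sqrt\Delta$. So $\mathcal O(\log(1/\eps))$ buffers suffice on convex quadratics under Assumption \ref{as:step}, on both sides of $\eta_c$.

\section{Application to the Original Parameters}\label{sec:app}

Differentiating the generating functions of Definition \ref{def:weights} gives
\[
\frac1{L\eta_c}=\begin{cases}1-\frac12(1-q)^\alpha+\alpha q(1-q)^{\alpha-1}&\text{in case (A)},\\[2pt]
\frac12(1-q)^{-\alpha}+\alpha q(1-q)^{-\alpha-1}&\text{in case (B)}.\end{cases}
\]
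The convex convergence theorem of \cite{naifar} prescribes $\eta=1/L$, and the experiments there use $\alpha=0.6$ and $\lambda=0.5$. Table \ref{tab:values} lists the resulting constants.

\begin{table}[htbp]
\centering
\caption{Thresholds for $\alpha=0.6$ and $\lambda=0.5$, to three decimals}\label{tab:values}
\begin{tabular}{lccc}
\toprule
Weights&$d_{\alpha,\lambda}$&$L\eta_c$&$2/d_{\alpha,\lambda}$\\
\midrule
(A)&1.429&0.805&1.400\\
(B)&1.750&0.401&1.143\\
\bottomrule
\end{tabular}
\end{table}

\subsection*{Key Observations}
\begin{itemize}
\item \textbf{The Prescribed Step Is Expensive}: Under both readings, $\eta_c<1/L<2/(Ld_{\alpha,\lambda})$. For $K=\lceil1/\eps\rceil$, the optimal memory is $\Theta(K)$ buffers or $\Theta(dK^2)$ bits. No buffer scheme saves more than a constant factor over storing every gradient.
\item \textbf{A Smaller Step Is Cheap}: At $\eta=0.4/L$, a window of $(2/\lambda)\log(1/\eps)+\mathcal O(1)$ gradients suffices for every horizon. The factor $\log(1/\eps)$, absent from the estimate in \cite{naifar}, cannot be removed.
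\item \textbf{Scope}: These are worst-case statements about reproducing the iterates. They do not say that a compressed method has a larger loss, or that a particular data set is hard.
\end{itemize}

\section{Conclusion and Future Work}\label{sec:conc}

Exponential tempering does not by itself make the gradient history compressible. The outcome depends on the step size:
\begin{itemize}
\item \textbf{Up to $\eta_c$}: Compression errors are not amplified over time, and logarithmically many buffers are optimal.
\item \textbf{Beyond $\eta_c$}: A convex loss can amplify an error of size $e^{-c/\eps}$ to size $\eps$, which forces $\Omega(1/\eps)$ buffers. Under Assumption \ref{as:step}, errors of size $e^{-C/\eps}$ cannot be amplified that far, so this order is optimal.
\end{itemize}

\textbf{Future Directions} include the following questions, which are not settled here:
\begin{itemize}
\item Matching upper bounds for step sizes outside Assumption \ref{as:step}, and the bit complexity in dimensions one and two.
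\item The dependence of the constants on $\lambda$ and on $\eta-\eta_c$.
\item Trade-offs between memory and gradient evaluations when old gradients may be recomputed, or when only the last iterate is required.
\end{itemize}

\end{document}
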